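# Every Coalition at Once: Near-Optimal Sharing of a Privacy Budget for Online Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

When several analysts share a privacy budget and their queries arrive online, the curator must spend without knowing who will need the budget later. Earlier work suggests that protecting each analyst then costs a factor polynomial in the number of analysts. We show that a polylogarithmic loss in accuracy suffices to protect every coalition of analysts simultaneously.

Our mechanism satisfies pure differential privacy, accepts adaptive linear queries in any order, and never makes an analyst wait. Each coalition is served nearly as well as by the best offline mechanism it could run with its own pooled budget. This holds for small databases as well as large ones, and the loss does not depend on the number of analysts. We also prove that a loss logarithmic in the universe size is necessary.

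## 1 Introduction

A privacy budget is a finite resource, and a sensitive dataset usually has many users. Pujol, Wu, Fain and Machanavajjhala [1] asked how it should be shared. Their basic requirement is the **sharing incentive**: no analyst should prefer to leave with her own part of the budget.

Pujol, Sun, Fain and Machanavajjhala [2] took the question online. They argued that the sharing incentive then imposes a limit on the number of accurate answers, and that this limit falls polynomially with the number $k$ of analysts. One of their mechanisms is subject to the limit. The other avoids it by making analysts wait for their turn. Neither is shown to be close to optimal.

Their limit compares mechanisms at exactly the same error threshold. We show that once the threshold may move by a polylogarithmic factor, the dependence on $k$ disappears. This remains true under a much stronger requirement. Any *group* of analysts may leave, pool its shares, choose in hindsight which queries to answer, and use any offline mechanism. One online mechanism competes with all of these alternatives in the same run.

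### 1.1 Contributions

- In Section 3 we define the coalitional sharing incentive and state the main result, Theorem 1. It achieves this incentive, and nearly minimizes the total number of unanswered queries, at a polylogarithmic loss in accuracy.
- In Section 5 we prove that a logarithmic loss is unavoidable. We also prove that the dependence on our slack parameter is nearly optimal.
- In Sections 6 and 7 we construct the mechanism, **Fund and Verify**. Its main idea is an online pricing rule under which the total paid for *any* set of queries is controlled by that set's own offline cost, whatever else is asked.

## 2 Background

**Data Representation.** A database is a vector of counts $x\in\mathbb Z_{\ge0}^N$ with $\|x\|_1\le n$, where $n$ is public. A linear query is a vector $q\in\mathbb R^N$ with answer $q\cdot x$. Neighboring databases differ by adding or removing one record.

**Differential Privacy.** A mechanism is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]+\delta$ for all neighbors $x,x'$ and events $O$. We write $\epsilon$-DP when $\delta=0$. For an online mechanism the output is the whole transcript, and the analysts may collude.

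**Online Query Answering.** For a single analyst, Nikolov, Tang and Ullman [3] compete with the best offline matrix mechanism up to polylogarithmic factors. Nikolov and Tang [4] extend this to adaptive queries. These results use $(\epsilon,\delta)$-DP and are near-optimal among all mechanisms when the database is large. Their error bounds depend on the entire sequence, so one analyst's hard queries weaken the guarantee for everyone.

**The Core.** Stability against coalitions that pool their endowments is the classical core of a public goods economy [5, 6]. Banerjee et al. [7] study the related notion of proportional fairness online, with additive values. Here the cost of a set of queries is the budget needed by its best private mechanism, which is far from additive.

**Offline Accuracy.** Let $I$ index a set of queries $q_t$, forming the rows of a matrix $Q_I$. An offline mechanism with answers $a_t$ is *$\alpha'$-accurate* on $I$ if every database $x$ has a set of outputs $G_x$, of probability at least $9/10$, such that
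$$\mathbb E\big[(a_t-q_t\cdot x)^2\,\mathbf 1_{G_x}\big]\le\alpha'^2\qquad\text{for all }t\in I.$$
This covers both root mean squared error $\alpha'$ per query and maximum error $\alpha'$ with probability $9/10$. We call $I$ **$(\epsilon',\alpha')$-affordable** if some $(\epsilon',\epsilon'/10)$-DP offline mechanism is $\alpha'$-accurate on it.

We need one fact about offline mechanisms. It is a form of the determinant lower bound [8, 9], which we prove for our definition of accuracy.

**Lemma 1.** *Let $I$ be $(\epsilon',\alpha')$-affordable. Let $\tau\le1/\epsilon'$ and $d\le n/\tau$ be positive integers. Then every $d\times d$ submatrix $A$ of $Q_I$ satisfies $|\det A|^{2/d}\le20(\alpha'/\tau)^2$.*

*Proof.* Write $A=OB$ with $O$ orthogonal and $B\succeq0$. Consider databases $x\in\{0,\tau\}^d$ supported on the columns of $A$. Let $a$ be the answers to the rows of $A$ and put $z=O^\top a$. Then $\|z-Bx\|_2=\|a-Ax\|_2$.

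Suppose $x,x'$ differ only in coordinate $j$. By group privacy their output laws are $(1,\delta')$-indistinguishable with $\delta'=(e-1)/10$. Their total variation distance is therefore at most $(e-1+2\delta')/(e+1)<3/5$. So the minimum of the two laws gives mass at least $1/5$ to $G_x\cap G_{x'}$. For every $z$,
$$(z_j-(Bx)_j)^2+(z_j-(Bx')_j)^2\ge\tau^2B_{jj}^2/2.$$
Averaging over $x$ and summing over $j$ gives $d\alpha'^2\ge\frac{\tau^2}{20}\sum_jB_{jj}^2$. By the AM–GM and Hadamard inequalities, $\sum_jB_{jj}^2\ge d|\det A|^{2/d}$. ∎

## 3 Problem Formulation

### 3.1 Setting

As in [2], analyst $i$ holds a share $s_i>0$, with $\sum_is_i=\epsilon\le1$. A coalition $S$ holds $\epsilon_S=\sum_{i\in S}s_i$.

In each of at most $T$ rounds, one analyst submits a query. Both the analyst and the query may depend on the transcript so far. The mechanism must immediately answer within a threshold $\alpha$, or refuse. An analyst's utility is the number of her queries that are answered.

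### 3.2 Desiderata

Fix a run. A *plan* is a set $I$ of rounds whose queries an offline competitor chooses to answer. For a set of rounds $P$, let $\rho$ be the number of refusals in $P$, and let $m=|P\setminus I|$ be the number of rounds that the plan omits. The **shortfall** is
$$\operatorname{sh}(P,I)=\max\{0,\,1-m/\rho\},$$
and is $0$ if $\rho=0$. It is the fraction by which switching to the plan would reduce the number of unanswered queries in $P$.

**Definition 1 (Coalitional Sharing Incentive).** A run satisfies the incentive for $S$, with ratio $\kappa$ and slack $\gamma$, if
$$\sum_{i\in S}s_i\operatorname{sh}(P_i,I)\le\gamma\,\epsilon_S$$
for every $(\epsilon_S,\alpha/\kappa)$-affordable plan $I$ and every choice of a prefix $P_i$ of each member's rounds.

For a single analyst, this says that she is refused at most $m/(1-\gamma)$ times whenever she could afford all but $m$ of her queries. In particular, she is never refused while she could afford them all. If a coalition could afford all of its queries, then members holding at least a $1-\gamma$ fraction of its budget are never refused.

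**Definition 2 (Efficiency).** A run is efficient, with ratio $\kappa$ and slack $\gamma$, if $\operatorname{sh}(P,I)\le\gamma$ for every prefix $P$ of the whole run and every $(\epsilon,\alpha/\kappa)$-affordable plan $I$.

### 3.3 Problem Statement

We want one private online mechanism that is efficient and satisfies the incentive for every coalition, with the smallest possible ratio.

**Theorem 1 (Main Result).** *Let $n\ge1/\epsilon$, $\alpha>0$ and $\beta,\gamma\in(0,1)$. Put*
$$\Lambda=\lceil\log_2(8nNT/\beta)\rceil,\qquad\kappa=1.28\cdot10^6\,\Lambda^6/\sqrt\gamma.$$
*For any number of analysts and any shares, Fund and Verify is $\epsilon$-DP and uses $\operatorname{poly}(n,N,T,\Lambda)$ real operations. For every database and all adaptive analysts, the following hold together with probability at least $1-\beta$.*

1. *Every answer given has error at most $\alpha$.*
2. *The run is efficient with ratio $\kappa$ and slack $\gamma$.*
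3. *For every coalition $S$, the run satisfies the coalitional sharing incentive with slack $\gamma$ and ratio*
$$\kappa_S=\kappa\sqrt{\max\{\epsilon_S,1/n\}/\epsilon}\;\le\;\kappa.$$

With equal shares and $n\ge k/\epsilon$, an individual's ratio is $\kappa/\sqrt k$. Once $k\ge\kappa^2$, she loses no accuracy at all against the best offline use of her share.

## 4 Motivating Example

Take $k$ analysts with equal shares and one query each, where $k$ is a power of two and $n\ge k/\epsilon$. The first half ask the rows of a Hadamard matrix. The second half ask counts over disjoint regions.

Splitting the budget gives each analyst in the second half error of order $k/\epsilon$. Answering everything to a common accuracy forces error $\Omega(\sqrt k/\epsilon)$, by Lemma 1. Scheduling in round-robin order changes nothing.

Yet the second half could leave together and obtain error $O(1/\epsilon)$ from the Laplace mechanism, because their regions are disjoint. With $\alpha=O(\kappa/\epsilon)$, our mechanism answers a $1-\gamma$ fraction of them, without being told that this group exists.

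## 5 Limitations in the Online Setting

We first show that the ratio cannot be constant. The proof combines a random binary search, similar to sequences used in [4, 10], with a packing argument [11].

**Theorem 2.** *Consider $k$ analysts with equal shares, $N=4^k$, $n\ge k/\epsilon$ and $\alpha=12\kappa/\epsilon$. Suppose an $\epsilon$-DP online mechanism has the following property on every database and every fixed sequence of $k$ counting queries. With probability at least $1/2$, its answers have error at most $\alpha$ and it satisfies the incentive for all coalitions, with ratio $\kappa$ and slack $\gamma<1$. Then $\kappa\ge(k-64)/768=\Omega(\log N)$.*

*Proof.* Records are pairs $(u,v)\in\{0,1\}^k\times\{0,1\}^k$. Draw $c,c'\in\{0,1\}^k$ uniformly and independently. In round $t$, analyst $t$ counts the records with $u_{<t}=c_{<t}$ and $u_t=v_t=1$. The queries with $c_t=0$ have pairwise disjoint supports.

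Let $\tau=\lfloor2\alpha\rfloor+1$, so that $\epsilon\tau\le24\kappa+1$. If $\tau>n$, then $\epsilon\tau>k$ and we are done. Otherwise let $x$ consist of $\tau$ copies of $(c,c')$. Call round $t$ a *fault* in either of these cases:

- it is refused and $c_t=0$;
- it is answered, $c_t=1$, and $|a_t-\tau c'_t|>\alpha$.

A successful run on $x$ has no faults of the second kind. It also has fewer than $k/8$ of the first kind. Otherwise those analysts would hold budget at least $\epsilon/8$, and the Laplace mechanism would give them error $8\sqrt2/\epsilon\le\alpha/\kappa$. Each would then have shortfall $1$.

By group privacy, a run on the empty database therefore has fewer than $k/8$ faults with probability at least $e^{-\epsilon\tau}/2$.

On the empty database, the response in round $t$ and all earlier faults are independent of $(c_t,c'_t)$. Since $\tau>2\alpha$, each round is a fault with conditional probability at least $1/4$. Hoeffding's inequality now gives $e^{-\epsilon\tau}/2\le e^{-k/32}$. Hence $24\kappa+2\ge k/32$. ∎

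The next result shows that some slack is necessary, and that the factor $\gamma^{-1/2}$ in Theorem 1 is optimal up to logarithms.

**Theorem 3.** *Let $d\ge2$ be a power of two. Let $N=d$, $T=3d^2$, $n\ge d/\epsilon$ and $\alpha=\sqrt2\kappa/\epsilon$. Suppose that, for every database and every single adaptive analyst, an $\epsilon$-DP mechanism is accurate to $\alpha$ and satisfies the incentive with ratio $\kappa$ and slack $\gamma\le1/d$, with probability at least $9/10$. Then $\kappa\ge\sqrt{d/160}$.*

*Proof.* In phase $g$, the analyst repeats row $g$ of a $d\times d$ Hadamard matrix until it is answered. Let $t_g$ be the last round of that phase, with $t_0=0$.

The rounds of one phase form an $(\epsilon,\sqrt2/\epsilon)$-affordable plan. So in a successful run, every round $t$ of phase $g$ satisfies $t-g\le t_{g-1}/(1-\gamma)$. By induction, $t\le d^2(1-1/d)^{-(d-1)}<T$. Hence all $d$ rows are answered.

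Simulating this interaction gives an offline mechanism that is $\alpha$-accurate on the Hadamard matrix. Lemma 1 with $\tau=\lfloor1/\epsilon\rfloor$ yields $d\le80(\alpha\epsilon)^2=160\kappa^2$. ∎

## 6 The Verifier

Our mechanism touches the data only through a verifier, which confirms or corrects a public guess. This is the guess-and-check scheme of [12, 13], with each record charged separately as in [4, 14, 15].

To obtain pure privacy we use a hidden perturbation that is almost always zero. This idea appears in Zou's offline mechanism [16]. Here the perturbation multiplies the rates of the tests. Set
$$R=80\Lambda^2,\qquad\eta=\frac{\epsilon}{8\Lambda R},\qquad\nu=\frac{4\Lambda}{\eta},\qquad L=\frac{2\Lambda}{\epsilon},\qquad\omega=2^{-\Lambda}.$$
At the start, draw secret independent integers $z_{j,\varsigma}\ge0$ for $j\in[N]$ and $\varsigma=\pm1$, with $\Pr[z_{j,\varsigma}=i]=(1-\omega)\omega^i$.

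For $\|r\|_\infty\le R$, the call $\operatorname{Test}(r,c)$ *hits* with probability $1-e^{-p}$ and otherwise *misses*, where
$$p=e^{\eta(r\cdot x-c)}\prod_{j,\varsigma}\big(1+L(e^{\varsigma\eta r_j}-1)\big)^{z_{j,\varsigma}}.$$
Every factor is positive, because $L|e^{\varsigma\eta r_j}-1|\le2L\eta|r_j|\le1/2$.

The call $\operatorname{Verify}(r,g)$ proceeds as follows.

1. Run $\operatorname{Test}(r,g+4.5\nu)$. If it misses, run $\operatorname{Test}(-r,-g+4.5\nu)$. If both miss, *confirm* $g$ and return it.
2. Otherwise run $\operatorname{Test}(r,i\nu/2)$ for $i=n,n-1,\dots,-n$, stopping at the first hit. Return the last threshold tried as the *correction* $a$.

**Lemma 2.** *Suppose a procedure accesses $x$ only through at most $2nT$ adaptive calls to Verify. Suppose also that, for every sequence of responses,*
$$\sum_{\text{corrected calls}}r_j^2\le\Lambda R^2\qquad\text{for all }j.\tag{1}$$
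*Then the procedure is $\epsilon$-DP. With probability at least $1-\beta$, every confirmation satisfies $|g-r\cdot x|\le5\nu$, and every correction satisfies*
$$|a-r\cdot x|\le\nu,\qquad|g-r\cdot x|\ge4\nu.\tag{2}$$

*Proof.* We start with accuracy. We have $z=0$ except with probability $2N\omega$. Given $z=0$, a test with $r\cdot x<c-\nu/2$ hits with probability at most $e^{-2\Lambda}$. A test with $r\cdot x>c+\nu/2$ misses with at most the same probability. There are at most $10n^2T$ tests, and $2N\omega+10n^2Te^{-2\Lambda}\le\beta$. When no test errs, the claims follow from the thresholds and from $|r\cdot x|\le nR\le n\nu/2$.

For privacy, fix the analysts' coins and a sequence of test outcomes. This determines the arguments $(r_t,c_t)$ of every test $t$. Since $1-e^{-p}=\int_0^1pe^{-p\xi}\,d\xi$, the probability of the sequence is
$$\Pi_x=\mathbb E_z\int f_{x,z}(\xi)\,d\xi,\qquad f_{x,z}(\xi)=\prod_{t\text{ hit}}p_t\cdot\exp\Big(-\sum_t\xi_tp_t\Big).$$
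Here $\xi_t$ ranges over $[0,1]$ for a hit and equals $1$ for a miss.

Let $x'$ be $x$ with $\varsigma$ added to coordinate $j$. Let $z'$ be $z$ with $z_{j,\varsigma}$ increased by one, and put $u_t=e^{\varsigma\eta r_{t,j}}-1$. Replacing $x$ by $x'$ multiplies $p_t$ by $1+u_t$. Replacing $z$ by $z'$ multiplies it by $1+Lu_t$.

Put $Z=\sum_{\text{hits}}u_t-\sum_t\xi_tp_tu_t$. The bounds $v-v^2\le\ln(1+v)\le v$, valid for $|v|\le1/2$, give
$$\ln\frac{f_{x',z}}{f_{x,z}}\le Z,\qquad\ln\frac{f_{x,z'}}{f_{x,z}}\ge LZ-L^2\sum_{\text{hits}}u_t^2.$$
A confirmation has no hits and a correction has at most two. So (1) gives $L\sum_{\text{hits}}u_t^2\le8L\eta^2\Lambda R^2=\epsilon/4$. Therefore
$$f_{x',z}\le e^{\epsilon/4}f_{x,z}^{\,1-1/L}f_{x,z'}^{\,1/L}.$$
The geometric law of $z$ gives $\mathbb E_z\int f_{x,z'}\le\Pi_x/\omega$. By Hölder's inequality, $\Pi_{x'}\le e^{\epsilon/4}\omega^{-1/L}\Pi_x\le e^\epsilon\Pi_x$. ∎

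## 7 Fund and Verify

Analysts pay virtual money toward the directions they want to query. Payments accumulate, including those made for queries that end up refused. This lets many small analysts fund a direction together without coordinating. A funded query is split into pieces of decreasing size, and each piece is guessed and verified.

Several ingredients are borrowed. Splitting by scale is modeled on the offline decomposition of [9]. The weights on universe elements act like the congestion prices of [17]. The quantities $\ell_h$ below are online ridge leverage scores [18].

Rescale all queries and answers by a common factor, so that
$$\alpha=5\Lambda\nu=12800\Lambda^5/\epsilon.$$
Let $H=1+\lfloor\log_4(\epsilon n)\rfloor$ and $\lambda_h=4^{-h}$. Then $H+1\le\min\{\Lambda,2n\}$ and $\frac1{4\epsilon n}\le\lambda_H<\frac1{\epsilon n}$.

**Purses.** Analyst $i$ has purses numbered $p=1,\dots,T$, and her $p$th purse holds $s_i/(\epsilon\Lambda p)$. The curator also has $T$ purses, the $p$th holding $1/(\Lambda p)$. The total money is at most $2$. Each party starts with its first purse open. A refusal closes the open purses of the asking analyst and of the curator, and opens their next ones.

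**State.** The mechanism keeps weights $w_j$, initially $1/N$, which only increase. Write
$$D=\operatorname{diag}(w),\qquad W=\sum_jw_j,\qquad\|v\|_w^2=v^\top Dv.$$
For each scale $h\in[H]$ it keeps a matrix $M_h$ and a subspace $V_h$, both initially zero. Let $V_0=\{0\}$, and define
$$K_h=\lambda_hD^{-1}+M_h,\qquad\ell_h(q)=q^\top K_h^{-1}q.$$

**Pieces.** Let $q^{(h)}$ be the projection of $q$ onto $V_h$ in the current norm $\|\cdot\|_w$. The pieces of $q$ are $r_h=q^{(h)}-q^{(h-1)}$ for $h\in[H]$, and $r_{H+1}=q-q^{(H)}$. They sum to $q$.

**Predictors.** Each index $h\le H+1$ has a predictor, which learns only from its own corrections.

- For $h\le H$, the guess is $r\cdot\hat x$. Here $\hat x$ minimizes $(\nu/n)^2\|\hat x\|_2^2+\sum(r'\cdot\hat x-a')^2$, summed over the predictor's past corrections $(r',a')$.
- Predictor $H+1$ uses the Prod update [19]. Add a dummy coordinate $0$ on which all pieces vanish, and start with $\pi_0=\dots=\pi_N=1$. The guess is $g=n\sum_j\pi_jr_j/\sum_j\pi_j$. A correction $a$ multiplies $\pi_j$ by $1+\operatorname{sign}(a-g)\,r_j/(2R)$.

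**Algorithm 1 (Fund and Verify).** On receiving $q$, refuse if $\|q\|_\infty>1$. Otherwise, repeatedly execute the first applicable step below until $q$ is refused or answered.

1. **Fund**, if $\ell:=\ell_h(q)>2$ for some $h$. If the open purses of the analyst and the curator are both empty, refuse. Otherwise take from them an *installment* $b=\min\{1/N,\lambda_H,\text{their combined contents}\}$. Compute
$$y=\frac{e^{b/\lambda_h}-1}{\ell},\qquad u=\lambda_hD^{-1}K_h^{-1}q,\qquad\delta_j=\frac{y\,u_j^2}{1+y\ell}.$$
Add $yqq^\top$ to $M_h$, then multiply each $w_j$ by $1+\delta_j$.
2. **Extend**, if $\|q-q^{(h)}\|_w>4\sqrt{\lambda_h}$ for some $h\in[H]$. Add the vector $M_hK_h^{-1}q$ to $V_h$.
3. **Flatten**, if $|r_{h,j}|>40\Lambda$ for some $h\in[H]$ and some $j$. Add $144\lambda_h/(40\Lambda)^2$ to $w_j$.
4. **Answer.** Call Verify on each piece with its predictor's guess, and output the sum of the returned values. Update the predictors. Multiply each $w_j$ by $1+\sum_{h\text{ corrected}}r_{h,j}^2/R^2$.

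If $W>6$ after any step, the mechanism halts permanently.

We first record some facts that hold in every run. At any scale, $u=\lambda_hD^{-1}K_h^{-1}q$ satisfies
$$\|u\|_w^2=\lambda_h\,q^\top K_h^{-1}(\lambda_hD^{-1})K_h^{-1}q\le\lambda_h\ell_h(q).\tag{3}$$
Since $b\le\lambda_h$ and $\ell>2$, every installment satisfies
$$b=\lambda_h\ln(1+y\ell),\qquad y\le b/\lambda_h,\qquad\sum_jw_j\delta_j\le\lambda_h\frac{y\ell}{1+y\ell}\le b.\tag{4}$$
In particular $\delta_j\le1$, because $b\le1/N\le w_j$.

When step 3 or 4 runs, $\|q-q^{(h)}\|_w\le4\sqrt{\lambda_h}$ for all $0\le h\le H$. For $h=0$ this follows from $\|q\|_\infty\le1$ and $W\le6$. Hence
$$\|r_h\|_w^2\le144\lambda_h\quad(h\le H),\qquad\|r_{H+1}\|_w^2\le16\lambda_H.\tag{5}$$
By (4) and (5), no step raises $W$ by more than $1$. Thus **$W\le7$ at all times**, and no weight grows by more than a factor $7N\le2^\Lambda$.

In the next three lemmas, fix any moment between steps. Bars denote values at that moment, and totals are taken up to it.

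### 7.1 What a Set of Queries Pays

The following lemma is the source of the coalitional guarantee. It is deterministic, so it applies to all plans at once.

**Lemma 3.** *Let $I$ be a set of rounds, $d_0\ge1$ an integer, and $\Delta^2\le d_0\lambda_H/40$. Suppose every $d\times d$ submatrix of $Q_I$ with $d\le d_0$ has determinant at most $\Delta^d$ in absolute value. Then the installments paid in rounds of $I$ total at most $112H\Delta^2$.*

*Proof.* Fix a scale and drop its index. Let $B$ be the total paid at this scale in rounds of $I$. Let $M_I=\sum_{t\in I}y_tq_tq_t^\top$ be the part of $M$ that these payments created. By (4), $\sum_{t\in I}y_t\le B/\lambda$.

Consider one of these installments, and let $M'$ be the part of $M_I$ created before it. At that time $K\succeq\lambda\bar D^{-1}+M'$, so (4) gives
$$b\le\lambda\ln\big(1+yq^\top(\lambda\bar D^{-1}+M')^{-1}q\big)=\lambda\ln\frac{\det(\lambda\bar D^{-1}+M'+yqq^\top)}{\det(\lambda\bar D^{-1}+M')}.$$
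These bounds telescope to
$$B\le\lambda\ln\det(\mathrm{Id}+G),\qquad G=\lambda^{-1}\bar D^{1/2}M_I\bar D^{1/2}.\tag{6}$$

Let $E_d$ be the $d$th elementary symmetric polynomial in the eigenvalues of $G$. Put $\zeta=\sqrt{7B}\,\Delta/\lambda$. For $d\le d_0$, the Cauchy–Binet formula gives
$$E_d=\lambda^{-d}\sum_{\substack{A\subseteq I,\ J\subseteq[N]\\|A|=|J|=d}}\ \prod_{t\in A}y_t\prod_{j\in J}\bar w_j\,\det(Q_{A,J})^2\le\lambda^{-d}\,\frac{(B/\lambda)^d}{d!}\,\frac{7^d}{d!}\,\Delta^{2d}=\frac{\zeta^{2d}}{(d!)^2}.$$

The sequence $(d!\,E_d)^{1/d}$ is nonincreasing. This follows from Maclaurin's inequalities by padding the eigenvalues with zeros and letting their number tend to infinity. Using $d_0!\ge(d_0/e)^{d_0}$, we obtain $E_d\le(e\zeta^2/d_0)^d/d!$ for $d>d_0$. Therefore
$$\det(\mathrm{Id}+G)=\sum_{d\ge0}E_d\le e^{2\zeta}+e^{e\zeta^2/d_0}-1\le\exp(2\zeta+e\zeta^2/d_0).$$
Substituting into (6),
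$$B\le2\Delta\sqrt{7B}+\frac{7e\Delta^2}{d_0\lambda}B\le2\Delta\sqrt{7B}+\frac B2.$$
So $B\le112\Delta^2$. Summing over the $H$ scales finishes the proof. ∎

### 7.2 What the Payments Buy

We next show that the limited supply of money keeps the subspaces small. Let $d_h=\dim(\bar V_h+\bar V_{h-1})$.

**Lemma 4.** *In every run, $\sum_{h=1}^H\lambda_hd_h\le10\Lambda$.*

*Proof.* Define
$$F_h=\lambda_h\ln\det\big(\mathrm{Id}+\lambda_h^{-1}M_h^{1/2}DM_h^{1/2}\big)=\lambda_h\ln\frac{\det K_h}{\det(\lambda_hD^{-1})}.$$
We first prove that $\sum_h\bar F_h\le8\Lambda$. By (4), the matrix update in an installment raises $F_h$ by exactly $b$. These increases total at most $2$.

It remains to account for the weights. The function $F_h$ is concave in $w$, and its gradient is the diagonal of
$$Y_h=M_h^{1/2}\big(\mathrm{Id}+\lambda_h^{-1}M_h^{1/2}DM_h^{1/2}\big)^{-1}M_h^{1/2}=\lambda_hD^{-1}-\lambda_h^2D^{-1}K_h^{-1}D^{-1}.$$
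The second expression is the Woodbury identity. By the first expression, raising weights can only decrease $Y_h$. By the second and the Sherman–Morrison formula, the matrix update in an installment raises $(Y_h)_{jj}$ by exactly $\delta_j$.

That installment also multiplies $w_j$ by $1+\delta_j\ge2^{\delta_j}$. Hence $\sum_h(Y_h)_{jj}\le\Lambda$ at all times. Weight increases of every kind therefore add at most $\Lambda(\bar W-1)\le6\Lambda$ to $\sum_hF_h$. This proves $\sum_h\bar F_h\le8\Lambda$.

Now fix a scale and drop its index. When step 2 adds $v=MK^{-1}q$, we have $\ell(q)\le2$. With $f=K^{-1}q$, Cauchy–Schwarz gives
$$vv^\top\preceq(f^\top Mf)\,M\preceq2\bar M.$$
Also $\|q-v\|_w^2\le2\lambda$ by (3). So the squared distance from $v$ to the previous subspace exceeds $(4-\sqrt2)^2\lambda>2e\lambda$. This remains true under the larger weights $\bar w$.

Let $v_1,\dots,v_d$ be the vectors added. Write $v_i=\bar M^{1/2}c_i$ with $\|c_i\|_2^2\le2$, and let $C$ have columns $c_i$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\bar M^{1/2}\bar D\bar M^{1/2}$. A Gram determinant is a product of squared distances, so interlacing and Hadamard's inequality give
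$$(2e\lambda)^d\le\det\big(C^\top\bar M^{1/2}\bar D\bar M^{1/2}C\big)\le\det(C^\top C)\prod_{i\le d}\mu_i\le2^d\prod_{i\le d}\mu_i.$$
Thus $\bar F\ge\lambda\sum_{i\le d}\ln(\mu_i/\lambda)\ge\lambda\dim\bar V$. Since $\lambda_h=\lambda_{h-1}/4$, we conclude that $\sum_h\lambda_hd_h\le\frac54\sum_h\bar F_h\le10\Lambda$. ∎

Small subspaces in turn need few corrections, even against adaptive analysts.

**Lemma 5.** *Condition (1) holds in every run. If all corrections satisfy (2), then $\bar W\le5$, so the mechanism never halts.*

*Proof.* In step 4, $|r_{h,j}|\le40\Lambda$ for $h\le H$, and $|r_{H+1,j}|\le1+40\Lambda H\le40\Lambda^2$. Hence $\sum_hr_{h,j}^2\le R^2$. The step multiplies $w_j$ by $1+\phi_j\ge2^{\phi_j}$, where $\phi_j=\sum_{h\text{ corrected}}r_{h,j}^2/R^2\le1$. Since $w_j$ grows by at most $2^\Lambda$, condition (1) follows.

We now bound each source of growth in $W$.

*Funding.* By (4), installments add at most $2$.

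*Flattening.* By (5), flattening piece $h$ at least doubles $\|r_h\|_w^2$. It therefore at least doubles the determinant of the quadratic form $\|\cdot\|_w^2$ on $\bar V_h+\bar V_{h-1}$. This determinant never decreases, and it grows by at most $2^{\Lambda d_h}$ overall. So piece $h$ is flattened at most $\Lambda d_h$ times. By Lemma 4, flattening adds at most
$$\sum_h\Lambda d_h\cdot\frac{144\lambda_h}{1600\Lambda^2}\le1.$$

*Corrections of predictor $h\le H$.* Suppose there are $c\ge1$ of them. We use the standard analysis of online ridge regression [20]. Let $A=(\nu/n)^2\mathrm{Id}+\sum r'r'^\top$, summed over past corrections. By completing the square, a new correction raises the minimum of the predictor's objective by
$$\frac{(a-g)^2}{1+r^\top A^{-1}r}.$$
By (2), the numerator is at least $9\nu^2$. Evaluating the objective at $x$ shows that its minimum never exceeds $(c+1)\nu^2\le2c\nu^2$. So fewer than $c/2$ corrections have $r^\top A^{-1}r\le1$.

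Each of the other corrections at least doubles $\det A$. The corrected pieces span at most $d_h$ dimensions and have entries at most $R\le\nu$. Hence $\det A$ grows by at most $(1+TNn^2)^{d_h}\le4^{\Lambda d_h}$. It follows that $c\le4\Lambda d_h$.

*Corrections of predictor $H+1$.* Put $x_0=n-\|x\|_1$, and for each correction let $\varsigma=\operatorname{sign}(a-g)$. Condition (1) and the bounds on $\ln(1+v)$ give
$$\sum_{\text{corr.}}\frac{\varsigma\,r\cdot x}{2Rn}-\frac\Lambda4\le\sum_j\frac{x_j}{n}\ln\pi_j\le\ln\sum_j\pi_j\le\ln(N+1)+\sum_{\text{corr.}}\frac{\varsigma g}{2Rn}.$$
By (2), each correction has $\varsigma(r\cdot x-g)\ge4\nu$. So there are at most $\Lambda Rn/\nu\le\epsilon n$ corrections.

By (5) and Lemma 4, the corrections of all predictors together add at most
$$\frac{\sum_{h\le H}4\Lambda d_h\cdot144\lambda_h+\epsilon n\cdot16\lambda_H}{R^2}\le\frac{5760\Lambda^2+16}{6400\Lambda^4}\le1.$$
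Since $W$ starts at $1$, we have $\bar W\le1+2+1+1=5$. ∎

### 7.3 Proof of Theorem 1

**Running time.** In each round, all but at most one installment equals $\min\{1/N,\lambda_H\}$. So there are $O(N+n+T)$ installments in total. There are at most $HN$ extensions and $\Lambda HN$ flattenings. Each step takes polynomially many operations.

**Privacy and accuracy.** Lemma 5 gives (1), so Lemma 2 gives $\epsilon$-DP. From now on, work on the accuracy event of Lemma 2, which has probability at least $1-\beta$. Every answer has error at most $5\nu(H+1)\le\alpha$. By Lemma 5 the mechanism never halts.

**Affordable plans pay little.** Fix a coalition $S$ and put
$$\sigma=\max\{\epsilon_S,1/n\}/\epsilon,\qquad\theta=\gamma/(125\Lambda^2)\le1/320.$$
Let $I$ be $(\epsilon_S,\alpha')$-affordable, where $\alpha'=\alpha/\kappa_S$. Our parameters give $\alpha'^2=\theta/(80\epsilon^2\sigma)$. We claim that every query in $I$ has $\|q\|_\infty\le1$, and that
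$$\text{the installments paid in rounds of }I\text{ total at most }\frac{\gamma\epsilon_S}{\epsilon\Lambda}.\tag{7}$$

First suppose $\epsilon_S\ge1/n$. Take $\tau=\lfloor1/\epsilon_S\rfloor\ge1/(2\sigma\epsilon)$ and $d_0=\lfloor n/\tau\rfloor\ge\sigma\epsilon n/2$. Lemma 1 gives the determinant hypothesis of Lemma 3 with $\Delta^2=\theta\sigma$. Its case $d=1$ gives $\|q\|_\infty\le1$. Also $d_0\lambda_H\ge\sigma/8$, so $\Delta^2\le d_0\lambda_H/40$. Lemma 3 now bounds the payments by $112H\theta\sigma\le\gamma\sigma/\Lambda$, which is (7).

Now suppose $\epsilon_S<1/n$. Lemma 1 with $\tau=n$ and $d=1$ gives $\|q\|_\infty^2\le\theta/(4\epsilon n)\le\theta\lambda_H$. Then $\ell_h(q)\le\|q\|_w^2/\lambda_h\le7\theta<2$ at every scale. Nothing is paid, so (7) holds again.

**Shortfall forces payment.** Let a prefix $P_i$ contain $\rho$ refusals and $m$ rounds outside $I$, where $\rho>m$. Analyst $i$'s first $\rho$ purses were closed within $P_i$. Each of her queries is asked while exactly one of her purses is open. So at least $\rho-m$ of these purses saw only rounds of $I$.

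A query in $I$ can be refused only in step 1. Each such purse was therefore empty when it closed, and all its money was paid in rounds of $I$. Each held at least $s_i/(\epsilon\Lambda\rho)$. So analyst $i$ paid at least
$$(\rho-m)\,\frac{s_i}{\epsilon\Lambda\rho}=\frac{s_i\operatorname{sh}(P_i,I)}{\epsilon\Lambda}$$
in rounds of $I$. Summing over $i\in S$ and applying (7) proves item 3.

Finally, let $S$ contain all analysts, so that $\kappa_S=\kappa$. The same argument shows that the curator paid at least $\operatorname{sh}(P,I)/\Lambda$ in rounds of $I$, for every prefix $P$ of the run. With (7), this proves item 2. ∎

### 7.4 Utility and Trade-offs

The mechanism does not use $\gamma$, so a single run satisfies Theorem 1 for every slack at once. Analysts who want different error thresholds can rescale their own queries. Adding analysts together with their budgets can only lower $\kappa_S$ for an existing coalition, as long as $T$ is fixed and $\epsilon\le1$.

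That last statement concerns the guarantee, not realized utility. We do not claim the exact desiderata of [1, 2], such as analyst monotonicity, which compare expected utilities under one mechanism at one threshold.

The result is also theoretical. The constant and the exponent in $\kappa$ have not been optimized, and the running time is polynomial in the universe size.

## 8 Conclusion

A privacy budget can be shared online so that every coalition does nearly as well as it could offline and alone. The loss in accuracy is polylogarithmic and independent of the number of analysts, and no control over the order of queries is needed. For constant slack, the best worst-case ratio lies between $\Omega(\log N)$ and $O(\log^6(nNT/\beta))$. Determining the correct power of the logarithm remains open.
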